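# Matrices coupled along a graph. Hardness of the spacing functions outside the chain

Claude

*Autonomous unpublished manuscript*

**Abstract.** For hermitian $n\times n$ matrices coupled along a fixed connected graph, we determine the cost of computing the spacing functions when $n$ and the polynomial potentials are given as data. For an open chain the cost is polynomial. For every other graph the problem is #P-hard, and even a rough approximation is NP-hard. The reason is an explicit construction: three matrices of size $2m^2$ coupled in a triangle, with potentials of degree $8m^2$, reproduce any Ising model of $m$ spins to any accuracy.

## 1. Introduction

We start from what is known for the chain. Let $G$ be a connected simple graph with vertices $1,\dots,p$. Each edge $ij$ carries a coupling $c_{ij}\ne0$, and $c_{ij}=0$ for the other pairs. Give the complex hermitian $n\times n$ matrices $A_1,\dots,A_p$ a probability density proportional to

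$$\exp[-\operatorname{tr}U(A_1,\dots,A_p)],\qquad U(x)=\sum_jV_j(x_j)-\sum_{i<j}c_{ij}x_ix_j.\tag{1.1}$$

The potentials $V_j$ are polynomials of even degree at least two, with positive leading coefficients. We call them *admissible* if (1.1) is integrable. This happens exactly when the quadratic part of $U$, restricted to the variables whose potentials are quadratic, is positive definite. Indeed, a potential of higher degree exceeds any prescribed multiple of $x^2$, up to an additive constant.

The spacing function $E(k_1,I_1;\dots;k_p,I_p)$ is the probability that, for every $j$, the matrix $A_j$ has $k_j$ eigenvalues in the domain $I_j$. We write $E(k,I)$ when only $A_1$ is observed. When $G$ is the open chain $1-2-\dots-p$, Mahoux, Mehta and Normand [1] found that

$$\sum_{k_1,\dots,k_p}E(k_1,I_1;\dots;k_p,I_p)\,t_1^{k_1}\cdots t_p^{k_p}=\frac{\det[F_{rs}(t_1,\dots,t_p)]}{\det[F_{rs}(1,\dots,1)]},\tag{1.2}$$

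$$F_{rs}(t)=\int_{\mathbb R^p}x_1^rx_p^s\,e^{-U(x)}\prod_jt_j^{\chi_j(x_j)}\,dx,\qquad 0\le r,s<n,\tag{1.3}$$

where $\chi_j$ is the indicator of $I_j$. These are Eqs. (2.8) and (2.9) of [1], written with monomials and with $t_j=1+z_j$. Their essential feature is that the number of integrations does not grow with $n$.

Formula (1.2) and the companion formula for the correlations [2] have since been extended to general multilevel ensembles [3–5], with the levels still arranged in a line. The simplest other graphs are the triangle and the star with three leaves, which describe the three-state Potts model on random surfaces. They have been solved in the planar limit for special potentials [6–8]. For stars, Guionnet [9] proved a variational formula for the limiting free energy and noted that the convexity available for two matrices is no longer apparent.

None of this says whether a substitute for (1.2) exists at finite $n$. It might be a pfaffian, a sum of determinants, or a recursion. We will exclude all efficient substitutes at once, unless P = NP.

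Fix $G$ and rational couplings. The *spacing problem* has the following data:

- the integers $n$ and $b$, in unary, and $k_1,\dots,k_p$;
- admissible potentials, each given by the full list of its rational coefficients in binary;
- domains $I_j$, each a finite union of intervals with rational or infinite ends.

One asks for the spacing function with an error at most $2^{-b}$.

**Theorem 1.** *Fix a connected graph $G$ with nonzero rational couplings of any signs.*

*(a) If $G$ is an open chain, the spacing problem can be solved in polynomial time.*

*(b) Otherwise it is #P-hard. Moreover, for a suitable numbering of the vertices, it is NP-hard to distinguish*

$$E(0,(s,\infty))<2^{-n}\qquad\text{from}\qquad E(0,(s,\infty))>1-2^{-n},\tag{1.4}$$

*given $n$, the potentials and the rational number $s$.*

The quantity in (1.4) is just the distribution function of the largest eigenvalue of $A_1$. Part (b) comes from a construction that involves no complexity assumption. For positive rationals $q_i$ and $q_{ti}$, consider the general Ising model

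$$\mu(\sigma)\propto\prod_{i=1}^mq_i^{\sigma_i}\prod_{t<i}q_{ti}^{\sigma_t\sigma_i},\qquad\sigma\in\{0,1\}^m.\tag{1.5}$$

**Theorem 2.** *Let $G$ and the couplings be as in Theorem 1(b), and put $n=2m^2$. From (1.5) and $b$ one can construct, in polynomial time, admissible potentials and disjoint intervals $J_1<\dots<J_m=(s,\infty)$ such that the numbers of eigenvalues of $A_1$ in $J_1,\dots,J_m$ have a joint law within $2^{-b}$ of $\mu$ in total variation. Three of the potentials have degree $4n$. The others are fixed quadratics.*

The closest earlier results that we know concern other models. Barahona and Istrail [10] showed that Ising models become NP-hard on nonplanar lattices, and De las Cuevas and Cubitt [11] showed that simple spin models simulate all others. Our two theorems follow these patterns. Ohsaka and Matsuoka [12] proved hardness for products of determinantal processes with arbitrary kernels. In those works the instance is written into a large lattice or a large kernel. Here there may be only three matrices and three fixed couplings, the density is unitarily invariant, and the instance must be written into polynomials of one variable.

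Section 2 extracts a lattice gas from (1.1), and Section 3 finds (1.5) inside this gas. Sections 4 and 5 prove the two parts of Theorem 1.

Throughout, a number is *moderate* if it is at most $2^{P(L)}$, where $L$ is the length of the data under discussion and $P$ is a polynomial depending only on $G$ and the couplings. The letter $M$ denotes a moderate bound, which may increase from line to line. A product of polynomially many factors bounded by $M$ is again moderate. We write $\Delta$ for the product of differences and $\|\cdot\|$ for the Hilbert–Schmidt norm.

## 2. Three strongly coupled matrices

Take integers $1\le n\le N$ with $N\ge2$, positive rationals $\omega_a$, and three strictly increasing rational sequences $u_a,v_a,w_a$, indexed by the *sites* $a=1,\dots,N$. Write $u_{aa'}=u_{a'}-u_a$, and likewise for $v$ and $w$. Our lattice gas is the random set $S$ of $n$ sites with weight

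$$W(S)=\prod_{a\in S}\omega_a\prod_{\substack{a<a'\\a,a'\in S}}u_{aa'}\,v_{aa'}\left(\frac{w_{aa'}}{u_{aa'}+v_{aa'}+w_{aa'}}\right)^{\kappa},\qquad\kappa=\pm1.\tag{2.1}$$

**Proposition 3.** *Suppose that $G$ is not an open chain. There are a numbering of its vertices and a sign $\kappa$ with the following property. From the data of (2.1) and $b$, one can construct in polynomial time admissible potentials and a partition of the line into $N$ consecutive intervals, such that the numbers of eigenvalues of $A_1$ in these intervals are within $2^{-b}$, in total variation, of the indicator vector of $S$. The potentials $V_1,V_2,V_3$ have degree $2N$, and the others are fixed quadratics.*

The proof has three steps.

**Reduction to a triangle.** Choose the vertices $1,2,3$ so that any two are joined by a path avoiding the third. If some vertex has degree at least three, take three of its neighbours. Otherwise $G$ is a cycle, and any three vertices will do.

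For $j>3$ put $V_j(x)=\lambda_jx^2/2$, with $\lambda_j$ so large that $Q=[\lambda_j\delta_{jk}-c_{jk}]_{j,k>3}$ is positive definite. Integrating out these matrices adds known quadratic terms to $V_1,V_2,V_3$ and produces the couplings

$$c'_{ij}=c_{ij}+\sum_{k,l>3}c_{ik}(Q^{-1})_{kl}\,c_{lj},\qquad1\le i<j\le3.\tag{2.2}$$

As a power series in the $1/\lambda_k$, this is a sum over walks from $i$ to $j$ whose inner vertices exceed $3$. A shortest such walk is determined by its set of vertices, so its monomial cannot cancel. We may therefore fix rational $\lambda_k$ for which $c'=c'_{12}c'_{13}c'_{23}\ne0$. Let $\kappa$ be the sign of $c'$.

For an integer $\rho$ of the same sign as $c'_{23}$, set

$$A_1=\rho c'_{23}X_1,\qquad A_2=\rho c'_{13}X_2,\qquad A_3=\kappa\rho c'_{12}X_3,\qquad T=\rho^2|c'|.$$

By the choice of $V_1,V_2,V_3$ we can now realize any density proportional to $\exp[-T\Phi-\operatorname{tr}\ell(X_3)]$, where

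$$\Phi=\operatorname{tr}\big[f_1(X_1)+f_2(X_2)+f_3(X_3)-X_1X_3-X_2X_3-\kappa X_1X_2\big].\tag{2.3}$$

Here the $f_j$ are rational polynomials of degree $2N$ with positive leading coefficients, and $\ell$ is a rational polynomial of degree less than $N$. The resulting potentials are admissible, because $Q$ is positive definite. We shall choose $f_j$ and $\ell$ first and $T$ last. No bound $M$ below depends on $T$.

**The polynomials $f_j$.** Put $\xi_{1a}=u_a$ and $\xi_{2a}=v_a$. Put $\xi_{3a}=w_a$ if $\kappa=1$, and $\xi_{3a}=u_a+v_a+w_a$ if $\kappa=-1$. For $j=1,2$, let $g_j$ be the piecewise linear interpolant with $g_j(\xi_{3a})=\xi_{ja}$, continued with its extreme slopes. When $\kappa=-1$, the function $g_0=\mathrm{id}-g_1-g_2$ interpolates the $w_a$. All these functions have slopes between $1/M$ and $M$.

For any such increasing function $g$, let $\Psi(y)=\int_0^yg$, and let $\Psi^*$ be its Legendre transform. Then

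$$\Psi^*(x)+\Psi(y)-xy=\int_{g^{-1}(x)}^y(g(t)-x)\,dt\ \ge\ (x-g(y))^2/M.$$

Let $X,Y$ be hermitian, with orthonormal eigenvectors $e_r,e'_s$. Apply this inequality to each pair of eigenvalues and sum with the weights $|\langle e_r,e'_s\rangle|^2$, as in the usual proof of Klein's inequality. This gives

$$D_g(X,Y):=\operatorname{tr}[\Psi^*(X)+\Psi(Y)-XY]\ \ge\ \|X-g(Y)\|^2/M.\tag{2.4}$$

Also $D_g(g(Y),Y)=0$. For $\kappa=1$ define

$$\Phi_0=D_{g_1}(X_1,X_3)+D_{g_2}(X_2,X_3)+D_{g_1\circ g_2^{-1}}(X_1,X_2).$$

For $\kappa=-1$ put $Y=g_0(X_3)$ and define

$$\Phi_0=D_{g_1\circ g_0^{-1}}(X_1,Y)+D_{g_2\circ g_0^{-1}}(X_2,Y)+\tfrac12\|X_1+X_2+Y-X_3\|^2.$$

In the second case the terms $\operatorname{tr}X_1Y$ and $\operatorname{tr}X_2Y$ cancel. Thus in both cases $\Phi_0$ has the form (2.3), with the $f_j$ replaced by piecewise quadratic functions $\phi_j$. Differentiation gives

$$\phi_1'=(\mathrm{id}+\kappa g_2)\circ g_1^{-1},\qquad\phi_2'=(\mathrm{id}+\kappa g_1)\circ g_2^{-1},\qquad\phi_3'=g_1+g_2.\tag{2.5}$$

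Moreover, $\Phi_0$ vanishes when $X_1=g_1(X_3)$ and $X_2=g_2(X_3)$.

Let $r_j$ be the polynomial of degree less than $2N$ that agrees with $\phi_j$ to first order at every node $\xi_{ja}$. Its coefficients are rationals of polynomial length. Put $\pi_j(x)=\prod_a(x-\xi_{ja})$, and let $\delta$ be the distance from $x$ to the nearest node. Every other node is at distance at least $(1+\delta)/M$. Together with Taylor's formula at the nearest node, this gives

$$\pi_j(x)^2\ge\delta^2(1+\delta)^{2N-2}/M,\qquad|r_j(x)-\phi_j(x)|\le M\delta^2(1+\delta)^{2N-2}.\tag{2.6}$$

Hence, for a moderate integer $\Lambda$, the polynomial $f_j=r_j+\Lambda\pi_j^2$ satisfies $f_j\ge\phi_j+\pi_j^2$. It still agrees with $\phi_j$ to first order at the nodes. By (2.4),

$$\Phi\ \ge\ \operatorname{tr}\pi_3(X_3)^2+\frac1M\sum_{j=1}^2\|X_j-g_j(X_3)\|^2.\tag{2.7}$$

**Laplace's method.** Conjugate the three matrices simultaneously so that $X_3=\operatorname{diag}(y_1,\dots,y_n)$. The remaining variable $\zeta=(y,X_1,X_2)$ ranges over a Euclidean space of dimension $\nu=n+2n^2$. Its weight is

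$$\alpha(y)\,e^{-T\Phi(\zeta)},\qquad\alpha(y)=\Delta(y)^2\prod_re^{-\ell(y_r)}.$$

For $\mathbf a\in\{1,\dots,N\}^n$, let $\zeta_{\mathbf a}$ be the point at which $X_j=\operatorname{diag}(\xi_{ja_1},\dots,\xi_{ja_n})$ for all three $j$. By (2.6), (2.7) and the bound on the slopes of $g_j$,

$$\Phi(\zeta_{\mathbf a})=0,\qquad\Phi(\zeta)\ge\min_{\mathbf a}|\zeta-\zeta_{\mathbf a}|^2/M.\tag{2.8}$$

In particular, the quadratic Taylor term $Q_{\mathbf a}$ of $\Phi$ at $\zeta_{\mathbf a}$ has all its eigenvalues at least $1/M$.

We compute $\alpha(\zeta_{\mathbf a})\int e^{-Q_{\mathbf a}}$. It vanishes unless the $a_r$ are distinct, so suppose that they are. The second order term of $\operatorname{tr}f(\operatorname{diag}x+H)$ is

$$\frac12\sum_rf''(x_r)H_{rr}^2+\sum_{r<s}\frac{f'(x_r)-f'(x_s)}{x_r-x_s}\,|H_{rs}|^2.$$

Therefore $Q_{\mathbf a}$ splits into blocks.

The three diagonal entries with index $r$ contribute a constant times $h_{a_r}^{-1/2}$. Here $h_a$ is the Hessian determinant of (2.3) for $n=1$ at $(\xi_{1a},\xi_{2a},\xi_{3a})$. It is a rational number between $1/M$ and $M$.

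For $r<s$ put $d_j=|\xi_{ja_r}-\xi_{ja_s}|$. By (2.5), the complex entries $(X_1)_{rs}$ and $(X_2)_{rs}$ carry the hermitian form with matrix

$$\begin{pmatrix}(d_3+\kappa d_2)/d_1&-\kappa\\-\kappa&(d_3+\kappa d_1)/d_2\end{pmatrix},\qquad\text{of determinant}\quad\frac{d_3(d_3+\kappa d_1+\kappa d_2)}{d_1d_2}.$$

Its Gaussian integral, multiplied by the factor $d_3^2$ from $\Delta(y)^2$, is a constant times

$$\frac{d_1d_2d_3}{d_3+\kappa(d_1+d_2)}.\tag{2.9}$$

For either sign of $\kappa$, this is the pair factor of (2.1).

Choose $\ell$ by interpolation, so that $\ell(\xi_{3a})$ is a rational within $2^{-b-3}/n$ of $-\log(\omega_a\sqrt{h_a})$. Then

$$\alpha(\zeta_{\mathbf a})\int e^{-Q_{\mathbf a}}=C_n\,W(\{a_1,\dots,a_n\})\,e^{\eta_{\mathbf a}},\qquad|\eta_{\mathbf a}|\le2^{-b-3}.\tag{2.10}$$

The constant $C_n$ depends only on $n$, and (2.10) lies between $1/M$ and $M$.

It remains to show that a moderate $T$ suffices. Let $\xi$ be the node nearest to $y_r$, at distance $\delta$. By (2.6),

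$$|\ell(y_r)-\ell(\xi)|\le M|\pi_3(y_r)|\le1+M^2\pi_3(y_r)^2,\qquad(1+|y_r|)^{2n}\le Me^{\delta^2}.$$

Since $\Delta(y)^2\le\prod_r(1+|y_r|)^{2n}$, Eq. (2.7) yields $\alpha\le Me^{M\Phi}$ everywhere.

Take $T$ larger than a suitable moderate number, and surround each $\zeta_{\mathbf a}$ by a ball of radius $T^{-2/5}$. There are $N^n\le M$ balls, and they are disjoint. By (2.8), their complement has total weight at most

$$MT^{-\nu/2}\exp(-T^{1/5}/M).$$

Inside a ball, the third derivatives of $\Phi$ and the first derivatives of $\alpha$ are moderate. So $T\Phi$ differs from $TQ_{\mathbf a}(\zeta-\zeta_{\mathbf a})$ by at most $MT^{-1/5}$, and the weight of the ball is

$$T^{-\nu/2}\Big[\alpha(\zeta_{\mathbf a})\int e^{-Q_{\mathbf a}}+O(MT^{-1/5})\Big].\tag{2.11}$$

This holds also when $\mathbf a$ has repeated entries.

In this ball the eigenvalues of $X_1$ are within $T^{-2/5}$ of $u_{a_1},\dots,u_{a_n}$. Cut the line at the midpoints between consecutive $u_a$, and dilate by $\rho c'_{23}>0$ to return to $A_1$. Each set $S$ comes from $n!$ balls. Thus (2.10) and (2.11) bound the total variation error by $2^{-b-1}+MT^{-1/5}$. A moderate $|\rho|$ makes this at most $2^{-b}$, and all the coefficients constructed have polynomial length. This proves Proposition 3. ∎

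## 3. The Ising model inside the lattice gas

The factors $u_{aa'}$ and $v_{aa'}$ of (2.1) will force $S$ to consist of repeated copies of one word of $m$ bits. The last factor will then apply one row of the couplings $q_{ti}$ to each copy. In this section $M$ refers to the data of (1.5). It does not depend on the small rational parameter $\epsilon$, and we assume $\epsilon\le1/M$.

Suppose that the sites are divided into consecutive clusters $C_1,C_2,\dots$ of even sizes $2K_1,2K_2,\dots$. In a cluster, the $k$-th site from the left and the $k$-th site from the right are *partners of depth $k$*, for $1\le k\le K_t$. Call $S$ *balanced* if it contains exactly one site from each pair of partners.

**Lemma 4.** *Place the partners of depth $k$ in $C_t$ at the points $x_a=t\mp\epsilon^{2k}$. There are explicit integers $0\le e_a\le N^2$ and a constant $C(\epsilon)>0$ such that, for all sets $S$ of $N/2$ sites,*

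$$\Delta\big((x_a)_{a\in S}\big)\prod_{a\in S}\epsilon^{-e_a}=C(\epsilon)\,\big[\mathbf 1(S\text{ is balanced})+O(M\epsilon)\big].\tag{3.1}$$

*Proof.* Two sites of the same cluster, with depths $k\le k'$, are at distance $\epsilon^{2k}(1+O(\epsilon))$, or twice this if they are partners. Sites of different clusters $C_t,C_{t'}$ are at distance $|t-t'|(1+O(\epsilon))$.

Let $n_{tk}$ count the sites of $S\cap C_t$ of depth at least $k$, and put $K_{tk}=K_t-k+1$. The power of $\epsilon$ in $\Delta$ is

$$\sum_{t,k}n_{tk}(n_{tk}-1)=\sum_{t,k}(n_{tk}-K_{tk})^2+\sum_{t,k}(2K_{tk}-1)n_{tk}-\sum_{t,k}K_{tk}^2.$$

The middle sum on the right equals $\sum_{a\in S}e_a$, where for $a\in C_t$ the integer $e_a$ is the sum of $2K_{tk}-1$ over $k$ up to the depth of $a$. The last sum does not depend on $S$. The first sum is zero if $S$ is balanced, and at least one otherwise.

The leading coefficient of this power of $\epsilon$ always lies between $1$ and $M$. For every balanced $S$ it equals $\prod_{t<t'}(t'-t)^{K_tK_{t'}}$. This proves (3.1). ∎

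**Copying the word.** Take $N=4m^2$ and $n=2m^2$. Divide the sites into consecutive blocks

$$L_1,\ R_1,\ L_2,\ R_2,\ \dots,\ L_m,\ R_m,$$

each of $2m$ sites. Label the sites of each block by $1,\dots,2m$, from left to right in $R_t$ and from right to left in $L_t$. Write $(t,k)$ for the site of $R_t$ with label $k$.

Let $u$ be the positions of Lemma 4 for the clusters $L_t\cup R_t$.

For $v$, use the clusters $R_t\cup L_{t+1}$ with $t<m$, together with the two-site clusters with labels $\{2i-1,2i\}$ in $L_1$ and in $R_m$. Multiply the resulting positions by $\epsilon^{4m+1}$. This changes only the constant in (3.1), and it ensures $v_{aa'}\le M\epsilon\,u_{aa'}$ for all pairs.

In a cluster made of two blocks, partners have equal labels. Hence $S$ is balanced for both divisions exactly when adjacent blocks carry complementary sets of labels and $L_1$ contains one label from each pair $\{2i-1,2i\}$. These sets $S(\sigma)$ correspond bijectively to the words $\sigma\in\{0,1\}^m$, through

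$$S(\sigma)\cap R_t=\{(t,\,2i-1+\sigma_i):1\le i\le m\}\qquad\text{for every }t.\tag{3.2}$$

**Inserting the couplings.** Put $\gamma_{ti}=q_{ti}^\kappa$ for $t<i$. Define $w$ by $w_1=0$ and

$$w_a-w_{a-1}=\begin{cases}\gamma_{ti}\,(u_a-u_{a-1}),&a=(t,2i),\ i>t,\\ \gamma_{ti}^{-1}(u_a-u_{a-1}),&a=(t,2i-1),\ i>t,\\ 1/\epsilon,&\text{otherwise.}\end{cases}\tag{3.3}$$

Call $\{(t,k):k\ge2t\}$ the $t$-th *window*. If $a<a'$ are not in a common window, then $w_{aa'}\ge1/\epsilon$, and the ratio in (2.1) is $1+O(M\epsilon)$.

Inside a window, each increment of $u$ is $\epsilon^{-2}$ times the preceding one. So both $u_{aa'}$ and $w_{aa'}$ are dominated by their last increment. For $a'=(t,2i-1+s)$, with $i>t$ and $s\in\{0,1\}$, and any earlier site $a$ of the same window, this gives

$$\frac{w_{aa'}}{u_{aa'}+v_{aa'}+w_{aa'}}=\frac{\gamma_{ti}^{\,s}}{1+\gamma_{ti}}\,(1+O(M\epsilon)).\tag{3.4}$$

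In particular, for every $S$ the product of the last factors in (2.1) lies between $1/M$ and $M$.

Now let $S=S(\sigma)$. In the $t$-th window, the site $(t,2i-1+\sigma_i)$ is preceded by $\sigma_t+i-t-1$ occupied sites. Up to a factor $1+O(M\epsilon)$, the product of the last factors is therefore

$$\prod_{t<i}\left(\frac{\gamma_{ti}^{\sigma_i}}{1+\gamma_{ti}}\right)^{\kappa(\sigma_t+i-t-1)}=\text{const}\cdot\prod_i\beta_i^{\sigma_i}\prod_{t<i}q_{ti}^{\sigma_t\sigma_i},\tag{3.5}$$

where

$$\beta_i=\prod_{t<i}q_{ti}^{\,i-t-1}\prod_{k>i}(1+\gamma_{ik})^{-\kappa}.$$

Let $e_a$ and $e'_a$ be the integers of Lemma 4 for the two divisions. Take $\omega_a=\epsilon^{-e_a-e'_a}$, multiplied by $q_i/\beta_i$ when $a=(m,2i)$. Up to a common factor,

$$W(S)=\begin{cases}\prod_iq_i^{\sigma_i}\prod_{t<i}q_{ti}^{\sigma_t\sigma_i}+O(M\epsilon),&S=S(\sigma),\\ O(M\epsilon),&\text{for all other }S.\end{cases}\tag{3.6}$$

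There are at most $2^N\le M$ sets, and the word $\sigma=0$ has main term $1$. Hence the occupation numbers of the sites $(m,2),(m,4),\dots,(m,2m)$ have a law within $M\epsilon$ of $\mu$.

Choose $\epsilon=2^{-b-1}/M$, with $M$ a power of two. All the data of (2.1) then have polynomial length. Apply Proposition 3 with $b+1$ in place of $b$, and let $J_i$ be the interval belonging to the site $(m,2i)$. Since $(m,2m)$ is the last site, $J_m$ is a half-line. This proves Theorem 2. ∎

## 4. The lower bounds

Let $\Gamma$ be a graph on the vertices $1,\dots,m-1$. Form $\Gamma^+$ by joining a new vertex $m$ to all of them. We take $q_{ti}=\eta$ on the edges of $\Gamma^+$ and $q_{ti}=1$ elsewhere. In the model given by Theorem 2,

$$|E(0,J_m)-\mu(\sigma_m=0)|\le2^{-b}.\tag{4.1}$$

**Counting.** Computing the number $Z$ of independent sets of $\Gamma$ is #P-hard [13]. Take all $q_i=1$, and take $\eta=2^{-3m-3}$ and $b=2m+3$. The only independent set of $\Gamma^+$ containing $m$ is $\{m\}$, and the sets that are not independent have total weight at most $2^m\eta$. Thus a value of $E(0,J_m)$ accurate to $2^{-b}$ gives $1/(1+Z)$ with error at most $3\cdot2^{-2m-3}$. The possible values of $1/(1+Z)$ are at least $2^{-2m}$ apart, so this determines $Z$.

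**Deciding.** For $1\le k<m$, it is NP-hard to decide whether $\Gamma$ has an independent set of size $k$ [14]. Put $B=2^{m+n+2}$, and take

$$q_i=B^2\ \ (i<m),\qquad q_m=B^{2k-1},\qquad\eta=B^{-4m},\qquad b=n+2.$$

A set that is not independent has weight below $1$. The largest weight with $\sigma_m=1$ is $B^{2k-1}$. The largest weight with $\sigma_m=0$ is at least $B^{2k}$ if the answer is yes, and at most $B^{2k-2}$ if it is no. Accordingly $\mu(\sigma_m=0)$ is at least $1-2^m/B$, or at most $2^m/B$. With (4.1) this gives the alternative (1.4), and Theorem 1(b) is proved. ∎

The gap in (1.4) also rules out Monte Carlo methods of polynomial cost with error $1/3$, unless NP ⊂ BPP. Since $n=2m^2$, a running time of $2^{o(\sqrt n)}$ times a polynomial in the length of the data would contradict the exponential time hypothesis [15].

The construction has one more consequence, which needs no complexity assumption.

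**Corollary 5.** *Let $G$ and the couplings be as in Theorem 1(b), and let $n=2(l+2^l)^2$. As the potentials and the intervals vary, the joint law of the numbers of eigenvalues of $A_1$ in $l$ disjoint intervals comes arbitrarily close to every probability law on $\{0,1\}^l$.*

*Proof.* We may suppose that the target law $P$ has positive rational values. To the spins $\sigma_1,\dots,\sigma_l$ add one spin $\tau_x$ for each $x\in\{0,1\}^l$, and use the weight

$$\eta^{H}\prod_xP(x)^{\tau_x},\qquad H=\Big(\sum_x\tau_x-1\Big)^2+\sum_{i=1}^l\Big(\sigma_i-\sum_xx_i\tau_x\Big)^2.$$

It has the form (1.5). As $\eta\to0$, only the configurations with a single $\tau_x=1$ and with $\sigma=x$ survive. So the law of $\sigma$ tends to $P$, and Theorem 2 applies. ∎

## 5. The open chain

To obtain Theorem 1(a) from (1.2), we must control the cancellations in the determinants and then evaluate the integrals (1.3). Changing some $A_j$ into $-A_j$, we may assume that all couplings are positive.

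The smallest eigenvalue of a positive definite rational matrix of fixed size is at least $1/M$. The admissibility criterion of Section 1 therefore gives

$$U(x)\ge|x|^2/M-M.\tag{5.1}$$

So $U$ has a minimizer $x^*$ with $|x^*|\le M$. By bisection and the quantifier elimination recalled in the appendix, we can subtract a rational constant from $U$ so that $0\le U(x^*)\le1$. Each $F_{rs}(t)$ is then a polynomial in $t$ with at most $2^p$ coefficients, all of moderate size.

By the Cauchy–Binet formula, the denominator of (1.2) equals

$$\int\Delta(\mathbf x_1)\Delta(\mathbf x_p)\prod_{j<p}\det\big[e^{c_{j,j+1}x_{jr}x_{j+1,s}}\big]\prod_{j,r}e^{-V_j(x_{jr})}\,dx_{jr},\tag{5.2}$$

taken over $x_{j1}<\dots<x_{jn}$ for each $j$. For diagonal matrices $x,y$, the Harish-Chandra–Itzykson–Zuber formula [16] reads

$$\det[e^{cx_ry_s}]=\frac{c^{n(n-1)/2}\,\Delta(x)\Delta(y)}{1!\,2!\cdots(n-1)!}\int e^{c\operatorname{tr}(x\,\Omega\,y\,\Omega^*)}\,d\Omega,$$

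where $d\Omega$ is the normalized Haar measure on the unitary group. Hence the integrand of (5.2) is nonnegative.

Restrict every $x_{jr}$ to lie within $1/M$ of $x_j^*$. Whatever the unitary matrices, the total exponent is then at least $-nU(x^*)-1\ge-n-1$. The integral of each $\Delta(\mathbf x_j)^2$ over this region is at least $1/M$. Therefore

$$\det[F_{rs}(1,\dots,1)]\ge1/M.\tag{5.3}$$

It is thus enough to know the coefficients of the $F_{rs}$ with error $2^{-b}/M$. From rational approximations to them, the numerator of (1.2) is found by evaluating $(n+1)^p$ rational determinants and interpolating.

Each coefficient is the integral of $x_1^rx_p^se^{-U}$ over a product of the sets $I_j$ or their complements. We make three changes, each within the allowed error:

1. By (5.1), restrict the integral to a cube of moderate size.
2. Discard the region $U>K$, where $K$ is a polynomially large integer.
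3. Replace $e^{-U}$ by its Taylor polynomial of degree $10K$ in $U$. The error is at most $e^{-K}$ for $0\le U\le K$.

What remains is the integral over a cube of a semi-algebraic function with a moderate bound and a description of polynomial length. After rescaling, the appendix computes it in polynomial time. This proves Theorem 1(a). ∎

This evaluation of $p$-fold integrals applies to any fixed graph. So the hardness in Theorem 1(b) does not come from integrals such as (1.3). It comes from the passage from one eigenvalue to $n$ eigenvalues, which is the step that (1.2) performs for the chain.

The potentials in our examples have degree $4n$ and coefficients with polynomially many digits. We claim nothing about the cost for a fixed potential as $n$ grows, and there is no conflict with the planar solutions [6–8].

## Appendix

A method of almost linear cost in the precision is known for the volume of a fixed semi-algebraic set [17]. We need a polynomial bound in the description of the set as well, so we include a proof. Its use of the signs of high derivatives is borrowed from the parametrizations of Yomdin and Gromov [18].

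We use two standard facts [19].

- When the total number of variables is fixed, quantifiers over the reals can be eliminated, and the realizable sign conditions of a family of rational polynomials can be listed, in time polynomial in the length of the input. Polynomials are written with all their coefficients.
- By Thom's lemma, a sign condition on a family of polynomials in one variable that is closed under differentiation defines an open interval, a point or the empty set.

**Lemma 6.** *Fix $p$. Let the graph of $f:[0,1]^p\to[-1,1]$ be given by a quantifier-free formula in rational polynomials. Then $\int f$ can be computed with error at most $2^{-b}$ in time polynomial in $b$ and in the length of the formula.*

*Proof.* We first construct a quadrature rule. Let $h:(0,1)\to[-1,1]$ be smooth, with $h^{(r)}$ monotone, and let $[x-d,x+d]\subset(0,1)$. Taking $r$-th differences with step $d/r$ on each side of $x$ gives a point on each side at which $|h^{(r)}|\le(2r/d)^r$. By monotonicity the same bound holds at $x$.

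Cut $[2^{-r},1-2^{-r}]$ dyadically into $O(r)$ intervals, each of length at most $1/16$ of its distance from $\{0,1\}$. On each of them, interpolation at $r$ equally spaced points has error at most $(r/8)^r/r!\le2^{-r}$. Integrating the interpolants gives $O(r^2)$ rational nodes $\tau_i$ and weights $\lambda_i$ such that

$$\Big|\int_0^1h-\sum_i\lambda_ih(\tau_i)\Big|\le3\cdot2^{-r}.\tag{A.1}$$

They do not depend on $h$, and they are computable in time polynomial in $r$. Take $r=b+3$.

We now use induction on $p$. For $p=0$, bisection suffices. For $p\ge1$ write $x=(x',t)$. List the polynomials $P(x,y)$ of the formula for $y=f(x)$, together with all their $y$-derivatives.

At every $x$, some listed $P$ satisfies $P=0\ne P_y$ at $(x,f(x))$. Indeed, some polynomial of the formula must vanish there without vanishing for all $y$, and we take a suitable derivative of it. Let $Z_P$ be the set of $x$ with $0<t<1$ at which $P$ is the first such polynomial and $f$ is continuous in $t$. These disjoint sets cover all but finitely many points of each segment $x'=\text{const}$.

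On an open interval of such a segment contained in $Z_P$, the implicit function theorem shows that $f$ is smooth in $t$. There $\partial_t^kf=Q_k/P_y^{2k-1}$, evaluated at $(x,f(x))$, with $Q_1=-P_t$ and

$$Q_{k+1}=P_y(P_y\,\partial_tQ_k-P_t\,\partial_yQ_k)-(2k-1)\,Q_k\,(P_yP_{yt}-P_tP_{yy}).$$

This recursion is linear in $Q_k$, so $Q_{r+1}$ has polynomial length.

Split each $Z_P$ according to the sign of $Q_{r+1}P_y$ at $(x,f(x))$. Eliminate the quantifiers from the descriptions of these pieces, and close the resulting family of polynomials under $\partial_t$. Its sign conditions divide the pieces into polynomially many cells $C$. By Thom's lemma, the fibre of a cell over $x'$ is empty, a point, or an open interval $(\alpha,\beta)$. On such an interval $\partial_t^rf$ is monotone.

Put

$$f_{C,i}(x')=(\beta-\alpha)\,f\big(x',\alpha+\tau_i(\beta-\alpha)\big)$$

when the fibre is an open interval, and $f_{C,i}(x')=0$ otherwise. The lengths of the fibres add up to one, so (A.1) gives

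$$\Big|\int_0^1f(x',t)\,dt-\sum_{C,i}\lambda_if_{C,i}(x')\Big|\le3\cdot2^{-r}\qquad\text{for every }x'.\tag{A.2}$$

Each $f_{C,i}$ takes values in $[-1,1]$ and is defined by a formula of polynomial length in a bounded number of variables. Eliminate its quantifiers, and integrate each $f_{C,i}$ separately by the induction hypothesis, with error $2^{-b}/M$. Since the depth $p$ of the recursion is fixed, the total time is polynomial. ∎
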